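# Critical Memory Size in the Repeating Method of Learning Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**—The "repeating method" of Nagumo and Noda identifies $N$ weights by sweeping $l$ times, at every step, through the last $m$ measurements. The method is analyzed for noise-free measurements and independent input vectors with i.i.d. symmetric sub-Gaussian components, with $l\le N^{3/2}$ and with time counted from the filling of the memory.

A transition is shown to occur at $m=N$, whose width and time scale are both of order $(N^2/l)^{1/3}$. On these scales the mean-square learning curve has a limit as $N\to\infty$. The limit is found in closed form in terms of the Airy function, and it depends neither on the unknown system nor on the input distribution.

For every $m\le 2N$, the worst-case time for halving the error is also determined to within constant factors.

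## I. Introduction

Nagumo and Noda¹ proposed the error-correcting procedure now called the normalized LMS algorithm. For independent input vectors and unit correction coefficient, they showed that about $2N\ln\varepsilon^{-1}$ vectors reduce the rms error to $\varepsilon$. To shorten this time they suggested storing $m$ measurements and repeating the corrections $l$ times before the next sample arrives.

This repeating method was studied only by simulation, and their Table VIII ($N=16$) has a feature which was left unexplained. For $m=4$ and $m=8$, raising $l$ from 8 to 64 does not change the time needed to reach $\varepsilon=10^{-5}$. For $m=16$ it divides that time by three. The question is how much time a given amount of memory and computation can save.

The method has since been studied under the name of data reusing,² and it is closely related to the affine projection algorithm³ and to experience replay.⁴ Even for independent inputs, the estimate depends strongly on the stored vectors, since each of them is used $lm$ times. Mean-square analyses⁵ have dealt with such dependence by approximations.

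The closest exact result is that of De Sa, Ahle, Bulatov and Ré.⁶ They obtain the large-$N$ error of cyclic Kaczmarz sweeps through a *fixed* square Gaussian system, and show that its mean square decays as the inverse square root of the number of sweeps. In the present paper the stored data are continually renewed. Renewal turns the power law into an exponential law, and the whole crossover is calculated.

## II. Formulation of the Repeating Method

The input model is the independent one of Appendix II of Nagumo and Noda, with a tail condition added. The vectors $\xi_1,\xi_2,\dots\in\mathbb R^N$ are independent and have i.i.d. components. The law of a component is fixed, symmetric and sub-Gaussian, with variance one and no atom at zero. Gaussian, uniform and binary inputs are included. The outputs are $y_i=(w,\xi_i)$, where $w\neq0$. Put $x_i=\xi_i/\|\xi_i\|$.

At step $j=0,1,\dots$ the memory holds measurements $j+1,\dots,j+m$. A *sweep* applies to the estimate $v$ the corrections

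$$v\leftarrow v+\alpha\,\{y_i-(v,\xi_i)\}\frac{\xi_i}{\|\xi_i\|^2},\qquad i=j+m,\ j+m-1,\ \dots,\ j+1. \tag{1}$$

A step consists of $l$ sweeps. The coefficient $\alpha\in(0,2)$ is fixed, and the original method has $\alpha=1$. Each correction multiplies the error $u=w-v$ by $I-\alpha x_ix_i^\top$.

The procedure starts from $v=0$ with the memory full. Let $e_t$ be the value of $\|u\|/\|w\|$ after $t$ steps, and let $\bar e_t=(Ee_t^2)^{1/2}$. The identification time $T(\varepsilon)$ is the first $t$ with $e_t\le\varepsilon$. The expected identification time $\overline T(\varepsilon)$ is the first $t$ with $\bar e_t\le\varepsilon$.

It is assumed that $1\le l\le N^{3/2}$ unless otherwise stated. Define

$$\gamma=\frac1\alpha-\frac12,\qquad d=\left(\frac{\gamma N^2}{2l}\right)^{1/3}. \tag{2}$$

The scale $d$ has the following heuristic meaning. Let $m=N$, and suppose that the error lies in the $k$ directions least well observed by the stored vectors. Their squared singular values are of order $(k/N)^2$, so one step removes a fraction of order $l(k/N)^2$ of the squared error. Exchanging one stored vector displaces a fraction of order $1/k$ from these directions. The two effects balance when $k$ is of order $d$.

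## III. Learning Curve at the Critical Memory Size

Let $\mathrm{Ai}$ be the Airy function. For real $b$, let $0<\Lambda_1<\Lambda_2<\cdots$ be the roots of

$$\mathrm{Ai}'(b^2-\Lambda)=b\,\mathrm{Ai}(b^2-\Lambda). \tag{3}$$

**Theorem 1.** *Under the assumptions of Section II, let $N\to\infty$ with $(m-N)/(2d)\to b\in\mathbb R$. For any nonrandom weighting functions $w$,*

$$\frac Nd\,\bar e^{\,2}_{\lfloor\theta d\rfloor}\ \longrightarrow\ F_b(\theta)=\sum_{k=1}^\infty\frac{e^{-\Lambda_k\theta}}{\Lambda_k}, \tag{4}$$

*uniformly for $\theta$ in compact subsets of $(0,\infty)$. Consequently, for every fixed $\eta>0$,*

$$\overline T\big(\eta\sqrt{d/N}\big)\big/d\ \longrightarrow\ F_b^{-1}(\eta^2). \tag{5}$$

The proof is given in Appendix II.

When $m=N$, the $\Lambda_k$ are the absolute values $1.0188,\ 3.2482,\ 4.8201,\dots$ of the zeros of $\mathrm{Ai}'$. For $\alpha=1$, letting first $N\to\infty$ and then $\eta\to0$ gives

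$$\overline T\big(\eta\sqrt{d/N}\big)\sim\frac{2d}{\Lambda_1}\ln\eta^{-1}\approx1.237\left(\frac{N^2}{l}\right)^{1/3}\ln\eta^{-1}. \tag{6}$$

The coefficient of the logarithm is to be compared with $2N$ for the method without memory.

In general the limiting curve has final decay rate $\Lambda_1/d$ per step. Some values are shown in Table I.

**TABLE I. Smallest Root of (3)**

| $b$ | −1.520 | −1.176 | −0.729 | 0 | 0.666 | 2.719 |
|---|---|---|---|---|---|---|
| $\Lambda_1$ | 0.31 | 0.38 | 0.53 | 1.02 | 1.94 | 9.39 |

The standard asymptotics of $\mathrm{Ai}$ give three limiting cases.

1. As $b\to-\infty$, $\Lambda_1\sim1/(2|b|)$. The rate becomes $1/(N-m)$, which does not involve $l$.
2. As $b\to+\infty$, $\Lambda_1\sim b^2$. The rate becomes $l(m-N)^2/(2\gamma N^2)$, which is proportional to $l$.
3. As $\theta\to0$, $F_b(\theta)\sim(\pi\theta)^{-1/2}$. The curve becomes $(\gamma/2\pi lt)^{1/2}$, in agreement with the fixed-data law of De Sa et al.,⁶ including the constant.

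The parameters $\alpha$ and $l$ enter (4) only through $l\alpha/(2-\alpha)$. In this limit, changing $\alpha$ from $1$ to $3/2$ has the same effect as tripling the number of sweeps.

## IV. Identification Time for Other Memory Sizes

Define

$$\tau=\begin{cases}N-m+d,&1\le m\le N,\\[2pt] d^3/(m-N+d)^2,&N\le m\le2N.\end{cases} \tag{7}$$

Call $w$ *admissible* if it is a function of $\xi_1,\dots,\xi_m$. Every nonrandom $w$ is admissible.

**Theorem 2.** *Under the assumptions of Section II, there are constants $c,C>0$, depending only on $\alpha$ and the input law, such that the following hold as $N\to\infty$, uniformly in $l$, $1\le m\le2N$ and $e^{-N}\le\varepsilon\le1/2$.*

*(a) For each admissible $w$, with probability tending to one,*

$$T(\varepsilon)\le1+C\tau\ln\varepsilon^{-1}. \tag{8}$$

*(b) For some admissible $w$, $T(1/2)\ge c\tau$ with probability at least $1/2$.*

*(c) Let $m\le N-N^{1/7}$, and let $w$ be admissible and orthogonal to $\xi_1,\dots,\xi_m$. For every fixed $\eta>0$, and with no restriction on $l$, with probability tending to one,*

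$$T(\varepsilon)\ge(2-\eta)(N-m)\ln\varepsilon^{-1}. \tag{9}$$

The proof is given in Appendix III. By (a) and (b), the worst-case halving time is of order $1+\tau$. The three ranges are shown in Table II.

**TABLE II. Order of the Time Constant**

| Memory | $\tau$ | Dependence on $l$ |
|---|---|---|
| $m\le N-d$ | $N-m$ | none |
| $N-d\le m\le N+d$ | $(N^2/l)^{1/3}$ | $l^{-1/3}$ |
| $N+d\le m\le2N$ | $N^2/\{l(m-N)^2\}$ | $l^{-1}$ |

In particular, if $N-m\ge N^{2/3}$, a single sweep per step is, in the worst case, within a constant factor of any number of sweeps.

The simulations of Nagumo and Noda used overlapping input vectors, to which these theorems do not apply. They show the same qualitative pattern: saturation in $l$ for $m<N$, and continued improvement for $m=N$.

## V. Conclusion

For independent input vectors and noise-free measurements, the repeating method has a critical memory size $m=N$. Its limiting learning curve across the transition was obtained exactly, and the order of its worst-case halving time was found for all $m\le2N$ and $l\le N^{3/2}$.

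For $m>N-d$, a lower bound matching (8) throughout the range of $\varepsilon$ has not been proved. There the lower bounds are those of Theorems 1 and 2(b). Overlapping input vectors and measurement noise have not been treated.

## Appendix I
## Preliminary Estimates

The letters $c,C$ denote positive constants. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-N^c)$ for large $N$. Polynomially many such events may be imposed together. The quantities averaged below are bounded by powers of $N$, so the exceptional events are negligible in expectations.

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. By symmetry, $Ex_ix_i^\top=I/N$.

### A. One Sweep

Let $X$ have rows $x_i^\top$. Put $W=XX^\top$ and $K_{ij}=\frac12\operatorname{sgn}(j-i)W_{ij}$, so that $K$ is skew-symmetric. For an index set $S$, let $X_S$ consist of the rows in $S$, let $K_S$ be the corresponding principal submatrix of $K$, and put $A_S=X_S^\top X_S$. Arrays indexed by $S$ are extended by zeros when necessary.

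A sweep through $S$ takes $u$ to $u^+=u-X^\top\beta$, where $\beta$ is supported on $S$ and

$$(x_i,u)=\beta_i/\alpha+\sum_{j>i}W_{ij}\beta_j\qquad(i\in S).$$

This is the familiar SOR form of Kaczmarz's method.⁷ With $\bar u=(u+u^+)/2$, it gives

$$(X\bar u)_i=(\gamma\beta+K\beta)_i\quad(i\in S),\qquad \|u\|^2-\|u^+\|^2=2\gamma\|\beta\|^2. \tag{10}$$

**Lemma 1.** *If $S$ is an interval of at most $2N$ indices, then $\|X_S\|+\|K_S\|\le C$ w.o.p. On this event, by (10), every sweep through $S$ satisfies*

$$\|X_Su\|+\|X_Su^+\|\le C\|\beta\|. \tag{11}$$

*Proof.* Since $N/2\le\|\xi_i\|^2\le2N$ w.o.p., the rows may be replaced by $\xi_i^\top/\sqrt N$. The bound on $\|X_S\|$ is then standard.⁸

Bisect $S$ repeatedly. The level at which the pieces have at most $n$ indices contributes to $K_S$ a block-diagonal matrix, built from products $X_{S'}X_{S''}^\top$ with $S',S''$ disjoint pieces. Given $X_{S'}$ of bounded norm, the bilinear form of such a product at two fixed unit vectors is sub-Gaussian with variance parameter $C/N$. A union bound over two $1/4$-nets, each of size at most $9^n$, bounds its norm by $C(\sqrt n+N^{1/4})/\sqrt N$ w.o.p. The sum over the levels is bounded. ∎

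### B. Resolvents

The Hanson–Wright inequality⁹ is used in the following form. If $\xi$ has independent, centered, uniformly sub-Gaussian components of variance one, and $0\le B\le I$ is fixed, then

$$\Pr\{|\xi^\top B\xi-\operatorname{tr}B|>r\}\le2\exp\{-c\min(r^2/\operatorname{tr}B,\ r)\}. \tag{12}$$

Hence, if $0\le B\le I$ is independent of $x_i$ and $p\ge N^{1/7}$, then w.o.p.

$$Nx_i^\top Bx_i=\operatorname{tr}B+O\big(N^{-1/20}(\operatorname{tr}B+p)\big). \tag{13}$$

For $z>0$ put $R_S=R_S(z)=z(z+A_S)^{-1}$ and $P_S=z(z+X_SX_S^\top)^{-1}$, the latter being of order $|S|$. If $i\in S$ and $S^-=S\setminus\{i\}$, the rank-one inversion formula gives

$$R_{S^-}-R_S=\frac{R_{S^-}x_ix_i^\top R_{S^-}}{z+x_i^\top R_{S^-}x_i}=\frac{R_Sx_ix_i^\top R_S}{z(P_S)_{ii}},\qquad (P_S)_{ii}=\frac z{z+x_i^\top R_{S^-}x_i}. \tag{14}$$

This difference is nonnegative and has rank and norm at most one. The next lemma is a weak local Marchenko–Pastur law, proved by the usual leave-one-out argument.

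**Lemma 2.** *Let $z=(p/N)^2$ with $N^{1/7}\le p\le N/10$, and put $\nu=(|S|-N)/p$.*

*(i) If $|\nu|\le1$, then $p/4\le\operatorname{tr}R_S\le4p$ w.o.p.*

*(ii) If $\nu$ is bounded and $p=o(N)$, let $\varphi>0$ solve $\varphi(\varphi+\nu)=1$. Then w.o.p. $\operatorname{tr}R_S=p(\varphi+o(1))$, and $(P_S)_{ii}=(p/N)(\varphi+\nu+o(1))$ for all $i\in S$.*

*Proof.* Put $f=p^{-1}\operatorname{tr}R_S$. By (13) and (14), uniformly in $i$,

$$(P_S)_{ii}=\frac{p/N}{f+p/N+o(1+f)}.$$

Sum over $i$ and use $\operatorname{tr}P_S=\operatorname{tr}R_S+|S|-N$. This gives

$$(f+\nu)\{f+p/N+o(1+f)\}=1+\nu p/N.$$

Since $f$ and both factors on the left are positive, the assertions follow. ∎

One consequence is needed twice. In case (i), let $i\notin S$, and let $V$ be a matrix or vector of norm at most one, with $(X_S,V)$ independent of $x_i$. Then (13) and (14) give, apart from a negligible term,

$$E\operatorname{tr}V^\top(R_S-R_{S\cup\{i\}})V\le\frac8p\,E\|V\|_F^2. \tag{15}$$

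## Appendix II
## Derivation of the Learning Curve

The sweeps are first replaced by a symmetric procedure which ignores the order of the stored vectors. For that procedure the vector about to be discarded is exchangeable with almost all the others, and this yields a closed equation.

Put $s=d/N$, so that $ld=\gamma/(2s^2)$. Number the sweeps $n=0,1,\dots$, and let $S(n)$ be the memory used in sweep $n$. Fix $\theta_1>0$ and consider $n\le\theta_1ld$. The matrix $X$ then needs only $N+O(d)$ rows.

Let $\Phi_n$ be the matrix taking $w$ to the error after $n$ sweeps. The inputs are invariant in law under signed permutations of the coordinates. Hence $E\Phi_n^\top\Phi_n$ is a multiple of $I$, and

$$\bar e_t^{\,2}=N^{-1}E\|\Phi_{lt}\|_F^2. \tag{16}$$

The symmetric procedure is defined by

$$\Psi_0=I,\qquad\Psi_{n+1}=\Gamma_n\Psi_n,\qquad\Gamma_n=(2\gamma-A_{S(n)})(2\gamma+A_{S(n)})^{-1}.$$

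It satisfies (10) and (11) with $K=0$. Both $\Phi_n$ and $\Psi_n$ are contractions.

### A. A Priori Bounds

Let $Y_n$ be either $\Phi_n$ or $\Psi_n$, and put $\mathcal E_n=E\|Y_n\|_F^2$. From $I\le R_S+A_S/z$, (10), (11) and Lemma 2(i),

$$\mathcal E_n\le5p+C(N/p)^2(\mathcal E_n-\mathcal E_{n+1})\qquad(C_0d\le p\le N/10),$$

where $C_0$ depends on $b$. As in Nash's argument for heat kernels, choose $p=\mathcal E_n/10$. As long as $\mathcal E_n\ge10C_0d$, this gives $\mathcal E_n-\mathcal E_{n+1}\ge c\,\mathcal E_n^3/N^2$, and so $\mathcal E_{n+1}^{-2}-\mathcal E_n^{-2}\ge c/N^2$. Since $\mathcal E_0=N$ and $\mathcal E_n$ is nonincreasing,

$$\mathcal E_n\le C\big(d+N/\sqrt{n+1}\big),\qquad\text{and hence}\qquad \mathcal E_{\lfloor\theta ld\rfloor}\le Cd\,(1+\theta^{-1/2}). \tag{17}$$

The constant does not depend on $\theta_1$. Summing (10) and using (11) now gives, for $0<\theta_0<\theta_1$,

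$$\sum_{\theta_0ld\le n\le\theta_1ld}E\|X_{S(n)}Y_n\|_F^2\le C(\theta_0)\,d. \tag{18}$$

### B. Comparison of the Two Procedures

**Lemma 3.** *Fix $\zeta>0$ and put $z=\zeta s^2$. Uniformly for $n_*\le\theta_1ld$,*

$$E\|R_{S(n_*)}(z)\,(\Phi_{n_*}-\Psi_{n_*})\|_F^2=o(d).$$

*Proof.* Two large parameters $L$ and $q$ will be used. Constants may depend on $b,\zeta,\theta_1$, but not on $L$ or $q$.

*1) An exact identity.* Write $\Phi_{n+1}=\Phi_n-X^\top G_n$, where the columns of $G_n$ are the coefficient vectors $\beta$ of (10). Run the symmetric procedure backward:

$$V_{n_*}=R_{S(n_*)}(z),\qquad V_n=\Gamma_nV_{n+1}.$$

With $\bar V_n=(V_n+V_{n+1})/2$ and $B_n=\gamma^{-1}X_{S(n)}\bar V_n$, one has $V_{n+1}-V_n=X^\top B_n$. By (10),

$$V_{n+1}^\top\Phi_{n+1}-V_n^\top\Phi_n=B_n^\top(\gamma+K)G_n-\gamma B_n^\top G_n.$$

Therefore

$$R_{S(n_*)}(z)(\Phi_{n_*}-\Psi_{n_*})=\sum_{n<n_*}B_n^\top KG_n. \tag{19}$$

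Also $\|V_n\|\le1$. By (10) and Lemma 2, w.o.p.,

$$\sum_nG_n^\top G_n\le\frac I{2\gamma},\qquad\|V_n\|_F^2\le Cd,\qquad\sum_n\|B_n\|_F^2\le Cd. \tag{20}$$

*2) Removal of large singular values.* Put

$$\hat R_n=R_{S(n)}(Lz),\qquad Z_n=X_{S(n)}\hat R_n,\qquad\hat B_n=\gamma^{-1}Z_n\bar V_n.$$

Note that $\|Z_n\|\le\sqrt{Lz}$ and $\|X^\top Z_n\|\le Lz$.

Follow $H=\operatorname{tr}V^\top(I-\hat R)V\ge0$ along the backward procedure. Initially

$$H\le(Lz)^{-1}\operatorname{tr}\big(V_{n_*}^2A_{S(n_*)}\big)\le L^{-1}\operatorname{tr}V_{n_*}\le Cd/L.$$

Sweep $n$ decreases $H$ by

$$\frac2\gamma\operatorname{tr}\bar V_n^\top A_{S(n)}(I-\hat R_n)\bar V_n\ \ge\ 2\gamma\|B_n-\hat B_n\|_F^2.$$

At a change of memory, deleting a vector does not increase $H$, by (14). The vector then inserted is independent of all those used so far in the backward procedure. By (15) with $p=\sqrt{L\zeta}\,d$, it increases $EH$ by at most $C/\sqrt L$. There are $O(d)$ changes of memory, so

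$$E\sum_n\|B_n-\hat B_n\|_F^2\le Cd/\sqrt L. \tag{21}$$

*3) Approximation by step functions.* Divide the sweeps $n<n_*$ into at most $q$ intervals, each of length at most $\lceil\theta_1ld/q\rceil$. For one such interval $\mathcal I$, let $S^+$ be the union of its memories, and put $Z^+=X_{S^+}R_{S^+}(Lz)$.

For $n\in\mathcal I$, the matrix $Z_n-Z^+$ has rank at most $Cd/q$ and norm at most $2\sqrt{Lz}$. For $n,n'\in\mathcal I$,

$$\bar V_n-\bar V_{n'}=X_{S^+}^\top D,\qquad\|D\|_F^2\le\Big(\sum_{i\in\mathcal I}\|B_i\|_F\Big)^2\le\frac{Cd}{qs^2}.$$

Now

$$\gamma(\hat B_n-\hat B_{n'})=(Z_n-Z^+)\bar V_n+Z^+X_{S^+}^\top D+(Z^+-Z_{n'})\bar V_{n'},$$

and $\|Z^+X_{S^+}^\top\|\le Lz$. It follows that $\|\hat B_n-\hat B_{n'}\|_F^2\le CL^2s^2d/q$.

Let $\hat B_{\mathcal I}$ be the value of $\hat B_n$ at the first point of $\mathcal I$. There are $O(s^{-2})$ sweeps, so (21) gives

$$E\sum_{\mathcal I}\sum_{n\in\mathcal I}\|B_n-\hat B_{\mathcal I}\|_F^2\le Cd\,(L^{-1/2}+L^2/q). \tag{22}$$

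By Lemma 1 and the first bound in (20), replacing $B_n$ by $\hat B_{\mathcal I}$ in (19) causes a mean-square Frobenius error of at most a constant times (22).

*4) The skew part is small on the remaining subspace.* Put $P=z(z+W)^{-1}$. It will be shown that

$$E\|P^{1/2}KP^{1/2}\|_F^2\le Csd. \tag{23}$$

The rows are exchangeable, so $\operatorname{sgn}(j-i)$ may be replaced by $\sigma_{ij}=\operatorname{sgn}(\pi(j)-\pi(i))$, where $\pi$ is an independent uniform permutation. Averaging a triangular part over orderings is a device used by Oswald and Zhou.¹⁰ For all indices,

$$3E\sigma_{ij}\sigma_{kh}=\delta_{ik}+\delta_{jh}-\delta_{ih}-\delta_{jk}+\delta_{ik}\delta_{jh}-\delta_{ih}\delta_{jk}.$$

Hence the average of $\operatorname{tr}(PKPK^\top)$ over $\pi$ equals

$$\frac1{12}\Big\{2\sum_iP_{ii}(WPW)_{ii}-2\sum_i(WP)_{ii}^2+\sum_{i,j}(P_{ii}P_{jj}-P_{ij}^2)W_{ij}^2\Big\}.$$

Here $WPW\le zW$ and $W_{ii}=1$. Lemmas 1 and 2 give $P_{ii}\le Cs$ and $\|W\|_F^2\le CN$ w.o.p. The expression is therefore at most $C(zd+s^2N)\le Csd$, which proves (23).

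For any matrix $Y$,

$$\|P^{-1/2}Y\|^2\le\|Y\|^2+z^{-1}\|X^\top Y\|^2.$$

This gives $\|P^{-1/2}\hat B_{\mathcal I}\|\le CLs$. For $G_{\mathcal I}=\sum_{n\in\mathcal I}G_n$, (20) gives $\|G_{\mathcal I}\|\le C/s$, while $X^\top G_{\mathcal I}$ is a difference of two contractions. Thus $\|P^{-1/2}G_{\mathcal I}\|\le C/s$, and by (23),

$$E\Big\|\sum_{\mathcal I}\hat B_{\mathcal I}^\top KG_{\mathcal I}\Big\|_F^2\le Cq^2L^2sd.$$

The mean square of (19) is at most $Cd(L^{-1/2}+L^2/q+q^2L^2s)$. Let $N\to\infty$, then $q\to\infty$, then $L\to\infty$. ∎

Since $(I-R_S)^2\le A_S/z$, (18) bounds the average of $E\|(I-R_{S(n)})Y_n\|_F^2$ over $\theta_0ld\le n\le\theta_1ld$ by $Cd/\zeta$, with $C$ independent of $\zeta$. Combine this with Lemma 3 and let $\zeta\to\infty$. The average of $E\|\Phi_n-\Psi_n\|_F^2$ is then $o(d)$. With (17) and the Schwarz inequality,

$$\frac1d\int_{\theta_0}^{\theta_1}\Big|E\|\Phi_{\lfloor\theta ld\rfloor}\|_F^2-E\|\Psi_{\lfloor\theta ld\rfloor}\|_F^2\Big|\,\mathrm d\theta\to0. \tag{24}$$

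### C. The Limiting Equation

Define measures $\mu_n$ on $[0,\infty)$ by

$$\int g\,\mathrm d\mu_n=\frac1dE\operatorname{tr}\Psi_n^\top g(A_{S(n)}/s^2)\Psi_n.$$

Fix $y>|b|$. Put $\zeta=y^2-b^2$, $z=\zeta s^2$ and $r(\lambda)=\zeta/(\zeta+\lambda)$. For any memory $S$, Lemma 2(ii) gives, w.o.p.,

$$\operatorname{tr}R_S=d\,(y-b+o(1)),\qquad(P_S)_{ii}=s\,(y+b+o(1)). \tag{25}$$

Thus $J_n=\int r\,\mathrm d\mu_n$ is bounded, and $J_0\to y-b$. This quantity changes in three ways.

*1) A sweep.* By the definition of $\Gamma_n$, the change is

$$-\frac1{ld}\int\frac{\lambda r(\lambda)}{(1+s^2\lambda/2\gamma)^2}\,\mathrm d\mu_n. \tag{26}$$

*2) Discarding the oldest vector.* At the end of step $j$, let $V=\Psi_{l(j+1)}$, $S=\{j+1,\dots,j+m\}$ and $R=R_S$. Let $\mu'$ be the measure formed as above from $V$ and $A_S$.

The vectors $x_{j+1},\dots,x_m$ have belonged to every memory so far, so $V$ and $R$ are symmetric functions of them. Therefore

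$$E\|V^\top Rx_{j+1}\|^2=\frac1{m-j}E\Big\{\operatorname{tr}V^\top RA_SRV-\sum_{i=m+1}^{m+j}\|V^\top Rx_i\|^2\Big\}.$$

Here $RA_SR=z(R-R^2)$. Also $\|Rx_i\|^2=z(P_S-P_S^2)_{ii}\le Czs$, so the last sum is $o(zd)$. By (14) and (25), the change of $J$ is

$$\frac1d\Big\{\frac1{y+b}\int(r-r^2)\,\mathrm d\mu'+o(1)\Big\}. \tag{27}$$

*3) Storing the new vector.* The new vector $x$ is independent of $V$ and of $R_-=R_{S\setminus\{j+1\}}$. By (13) and (25), $z+x^\top R_-x=s(y-b+o(1))$ w.o.p. The trace norm of $R_-^2-R^2$ is at most 2. By (14), the change of $J$ is

$$-\frac1d\Big\{\frac1{y-b}\int r^2\,\mathrm d\mu'+o(1)\Big\}. \tag{28}$$

The error terms are uniform for $j\le\theta_1d$. Since $\lambda r^2\le\lambda r\le\zeta$, (17) shows that the integrals of $r$ and $r^2$ vary by $O(1/d)$ during the sweeps of one step, provided $j\ge\theta_0d$. For these steps $\mu'$ may be replaced by any $\mu_n$ of the same step. The earlier steps contribute only $O(\theta_0)$ to the sum of (27) and (28), and $\theta_0$ is arbitrary.

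By (17) and (18), the measures $\mu_{\lfloor\theta ld\rfloor}(\mathrm d\lambda)\,\mathrm d\theta$ are bounded and tight over every bounded range of $\theta$. Let $\mu(\mathrm d\theta,\mathrm d\lambda)$ be a subsequential limit on $[0,\infty)^2$. Sum (26)–(28) by parts against a smooth function $\chi$ of compact support in $[0,\infty)$. All the functions of $\lambda$ involved are bounded and continuous, so the limit is

$$-\chi(0)(y-b)-\iint\chi' r\,\mathrm d\mu=\iint\chi\Big\{\frac{r-r^2}{y+b}-\frac{r^2}{y-b}-\lambda r\Big\}\mathrm d\mu. \tag{29}$$

By (17), this extends to $\chi=e^{-\omega\theta}$ with $\omega>0$.

### D. Solution

The expression in braces in (29) equals

$$\frac{\partial r}{\partial y}-\frac r{y-b}-\zeta(1-r).$$

Put

$$\hat F(\omega)=\iint e^{-\omega\theta}\,\mathrm d\mu,\qquad Q(y)=(y+b)\iint\frac{e^{-\omega\theta}}{\lambda+y^2-b^2}\,\mathrm d\mu.$$

Dividing (29) by $y-b$ gives

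$$Q'(y)+(y^2-b^2-\omega)Q(y)=(y+b)\hat F(\omega)-1. \tag{30}$$

The function $Q$ is analytic for $\operatorname{Re}y>|b|$, so (30) holds there. Let $\mathcal C$ be the contour formed by the rays $|b|+1+\rho e^{\pm i\pi/3}$, $\rho\ge0$, oriented upward. On $\mathcal C$ one has $|\arg(y^2-b^2)|\le2\pi/3$, and so $Q$ is bounded. Recall that

$$\mathrm{Ai}(x)=\frac1{2\pi i}\int_{\mathcal C}e^{y^3/3-xy}\,\mathrm dy.$$

Multiply (30) by $e^{y^3/3-(b^2+\omega)y}$ and integrate over $\mathcal C$. The left side is an exact derivative and contributes zero. Hence

$$\hat F(\omega)=\frac{\mathrm{Ai}(b^2+\omega)}{b\,\mathrm{Ai}(b^2+\omega)-\mathrm{Ai}'(b^2+\omega)}. \tag{31}$$

For $b=0$ this transform also occurs in Shepp's formula for the area under the absolute value of a Brownian bridge.¹¹

To invert (31), consider the operator $-\mathrm d^2/\mathrm d\rho^2+\rho+b^2$ on $\rho>0$ with the boundary condition $\phi'(0)=b\phi(0)$. Its quadratic form is $\int\{(\phi'-b\phi)^2+\rho\phi^2\}\,\mathrm d\rho$, so its spectrum is positive and discrete. Its eigenvalues are the roots of (3), and its normalized eigenfunctions $\phi_k$ are multiples of $\mathrm{Ai}(\rho+b^2-\Lambda_k)$. The identity

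$$\int_x^\infty\mathrm{Ai}^2=\mathrm{Ai}'(x)^2-x\,\mathrm{Ai}(x)^2$$

gives $\phi_k(0)^2=1/\Lambda_k$. The right side of (31) is the value at $(0,0)$ of the Green function of this operator plus $\omega$. Its eigenfunction expansion is

$$\hat F(\omega)=\sum_k\frac{\phi_k(0)^2}{\Lambda_k+\omega}=\int_0^\infty e^{-\omega\theta}F_b(\theta)\,\mathrm d\theta.$$

Thus every subsequential limit $\mu$ has $\theta$-marginal $F_b(\theta)\,\mathrm d\theta$. By (24), the integral of $d^{-1}E\|\Phi_{\lfloor\theta ld\rfloor}\|_F^2$ over any compact interval in $(0,\infty)$ converges to that of $F_b$. These functions are monotone and $F_b$ is continuous, so they converge locally uniformly. With (16), this proves (4).

Since $\Lambda_k$ is of order $k^{2/3}$, the function $F_b$ decreases strictly from $\infty$ to $0$, and (5) follows. ∎

## Appendix III
## Estimation of Identification Time for General Memory

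At most $N^3$ steps are involved, so the estimates of Appendix I may be imposed at all steps together. Take $\|w\|=1$. Let $u_n$ be the error after $n$ sweeps, and $\beta_n$ the coefficient vector of sweep $n$. Put $\hat u_n=u_n/\|u_n\|$, taken to be a fixed unit vector if $u_n=0$.

A weak law of large numbers is used repeatedly. Let $g_j$ be an average of terms $N(x_{m+j},a)^2$, where each $a$ is a unit vector determined by earlier inputs. Then $g_j$ has conditional mean one and bounded conditional variance. By Chebyshev's inequality, a sum of $k$ successive $g_j$ is $k(1+o(1))$ in probability as $k\to\infty$.

### A. Proof of (a)

On the event that the error vanishes by step $t$ there is nothing to prove. Otherwise put $\delta_n=2\gamma\|\beta_n\|^2/\|u_n\|^2$. By (10),

$$e_t^2\le\exp\Big(-\sum_{n<lt}\delta_n\Big). \tag{32}$$

A small constant $c_0$ is chosen below, and three cases are distinguished.

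*1) $m\ge N+d$.* Rudelson and Vershynin¹² proved that an $m\times N$ matrix, $m\ge N$, with i.i.d. centered sub-Gaussian entries of variance one has smallest singular value at most $\kappa(\sqrt m-\sqrt{N-1})$ with probability at most $(C\kappa)^{m-N+1}+e^{-cm}$. With (11), this gives $\delta_n\ge c(m-N)^2/N^2\ge c'/(l\tau)$ w.o.p. Now (8) follows from (32).

*2) $m\le(1-c_0)N$.* The first correction of step $j\ge1$ uses a new vector, so $\delta_{lj}\ge\alpha(2-\alpha)(x_{m+j},\hat u_{lj})^2$. Since $\tau\ge c_0N$, the law of large numbers gives (8).

*3) $(1-c_0)N<m<N+d$.* Put $p=|N-m|+d$, which is comparable with $\tau$. Put $h=p/N$ and $\sigma=\lceil h^{-2}\rceil$. By (2), $\sigma/l\le Cp$.

Fix $n$. Let $S_0$ be the intersection of $S(n)$ and $S(n+\sigma)$, and let $S_1$ be their symmetric difference. Then $|S_1|\le Cp$.

Let $L$ be a constant not less than a sufficiently large $L_0$, suppose that $Lp\le N/10$, and put $R=R_{S_0}(L^2h^2)$. Then w.o.p.

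$$cLh\,I\le X_{S_1}RX_{S_1}^\top\le CLh\,I, \tag{33}$$

with $c,C$ independent of $L$.

To see this, condition on the rows in $S_0$. By Lemma 2(i), $\operatorname{tr}R$ lies between $Lp/4$ and $4Lp$. Let $\Xi$ have the unnormalized rows $\xi_i^\top$, $i\in S_1$. For a unit vector $a$, the vector $\Xi^\top a$ satisfies the hypotheses of (12). A $1/4$-net therefore gives

$$\|\Xi R\,\Xi^\top-(\operatorname{tr}R)I\|\le\tfrac12\operatorname{tr}R,$$

except with probability $2\cdot9^{|S_1|}e^{-cLp}\le e^{-p}$. Normalizing the rows proves (33).

Now put

$$a=\sum_{i=n}^{n+\sigma-1}\beta_i,\qquad\Delta=u_n-u_{n+\sigma}=X^\top a,\qquad U=h^2\|a\|^2+h^{-2}\big(\|\beta_n\|^2+\|\beta_{n+\sigma}\|^2\big).$$

The vector $a$ is supported on $S_0\cup S_1$. Call its two parts $a_0$ and $a_1$. By (11), $\|X_{S_0}\Delta\|^2\le Ch^2U$. The upper bound in (33), with $L=L_0$, gives

$$\|X_{S_1}\Delta\|^2\le Ch\,\Delta^\top R^{-1}\Delta\le Ch\,(\|\Delta\|^2+U). \tag{34}$$

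The lower bound in (33), with general $L$, gives

$$cLh\|a_1\|^2\le\|R^{1/2}(\Delta-X_{S_0}^\top a_0)\|^2\le2\|\Delta\|^2+2L^2U.$$

Consequently

$$\|\Delta\|^2=(a_0,X_{S_0}\Delta)+(a_1,X_{S_1}\Delta)\le CU+CL^{-1/2}\big(\|\Delta\|^2+L^2U\big).$$

Choose $L$ so that $CL^{-1/2}\le1/2$, and then $c_0$ so small that $Lp\le N/10$ for large $N$. It follows that $\|\Delta\|^2\le CU$.

Let $S_+(n)=S(n+\sigma)\setminus S(n)$. By (11), $\|X_{S_+(n)}u_{n+\sigma}\|^2\le Ch^2U$. With (34), this gives $\|X_{S_+(n)}u_n\|^2\le ChU$. Divide by $\|u_n\|^2$, and use the Schwarz inequality and the monotonicity of $\|u_i\|$:

$$\|X_{S_+(n)}\hat u_n\|^2\le Ch\Big\{\sum_{i=n}^{n+\sigma-1}\delta_i+\sigma(\delta_n+\delta_{n+\sigma})\Big\}. \tag{35}$$

Sum (35) over $0\le n<lt-\sigma$. The right side is at most $Ch\sigma\sum_{n<lt}\delta_n$. For each $j$ with $\sigma/l\le j\le t-\sigma/l$, the left side contains

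$$\sum_{n=lj-\sigma}^{lj-1}(x_{m+j},\hat u_n)^2=\frac\sigma Ng_j,$$

where $g_j$ is of the form described above. If $t\ge Cp$, the left side is therefore at least $\sigma t/(4N)$ with probability tending to one. Then $\sum_{n<lt}\delta_n\ge ct/p$, and (32) gives (8).

### B. Proof of (c)

Let $\Pi$ be the orthogonal projection on the complement of the span of the stored vectors. Initially $\|\Pi u\|=1$. Sweeps do not change $\Pi u$, and discarding a vector does not decrease its norm. Storing $x=x_{m+j}$ multiplies $\|\Pi u\|^2$ by $1-\kappa_j$, where

$$\kappa_j=\frac{g_j}{Nx^\top\Pi x},\qquad g_j=\frac{N(x,\Pi u)^2}{\|\Pi u\|^2}.$$

Apply (13) with $p=N-m$ to $\Pi$ and to the projection on $\Pi u$. It gives $Nx^\top\Pi x\ge(1-o(1))(N-m)$ and $g_j=o(N-m)$ w.o.p. Hence, in probability,

$$-\ln e_t^2\le\frac{1+o(1)}{N-m}\sum_{j\le t}g_j=(1+o(1))\frac t{N-m}.$$

For $\eta<2$, taking $t=\lfloor(2-\eta)(N-m)\ln\varepsilon^{-1}\rfloor$ proves (9).

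### C. Proof of (b)

For $m\le N-d$ the assertion follows from (c). Otherwise put $p=|N-m|+d$, so that $\tau\le p$ and $\tau\le Cd^3/p^2$. If $p>N/4000$, then $\tau$ is bounded, and the assertion follows from $T(1/2)\ge1$.

Suppose that $p\le N/4000$, and put $z=(p/N)^2$. If the least eigenvalue of $A_{S(0)}$ were at least $1600z$, then

$$\operatorname{tr}R_{S(0)}(1600z)\ge800\operatorname{tr}R_{S(0)}(z).$$

By Lemma 2(i), w.o.p. the left side is at most $160p$ and the right side is at least $200p$. The least eigenvalue is therefore less than $1600z$ w.o.p. Let $w$ be a corresponding unit eigenvector.

Follow $u^\top Ru\le\|u\|^2$, where $R=R_S((400p/N)^2)$ and $S$ is the current memory. Its initial value is at least $0.99$ w.o.p. Discarding a vector does not decrease it. Storing a vector decreases its expectation by at most $C/p$, by (15). A sweep changes it by

$$2|\bar u^\top RX_S^\top\beta_n|\le C(p/N)\|\beta_n\|.$$

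Since $\sum_n\|\beta_n\|^2\le1/(2\gamma)$, it follows that, for $t\le p$,

$$Ee_t^2\ge0.99-o(1)-Ct/p-C(p/N)\sqrt{lt}.$$

For $t=\lfloor c\tau\rfloor$ with $c$ small, the right side exceeds $0.9$. As $e_t\le1$, this gives $\Pr\{e_t>1/2\}\ge1/2$, which proves (b). ∎

---

¹ J. Nagumo and A. Noda, "A learning method for system identification," *IEEE Trans. Automatic Control*, vol. AC-12, pp. 282–287, 1967.

² B. A. Schnaufer and W. K. Jenkins, "New data-reusing LMS algorithms for improved convergence," *Proc. 27th Asilomar Conf.*, pp. 1584–1588, 1993; R. A. Soni, K. A. Gallivan, and W. K. Jenkins, "Low-complexity data reusing methods in adaptive filtering," *IEEE Trans. Signal Processing*, vol. 52, 2004.

³ K. Ozeki and T. Umeda, "An adaptive filtering algorithm using an orthogonal projection to an affine subspace and its properties," *Electron. Commun. Japan*, vol. 67-A, 1984.

⁴ R. Liu and J. Zou, "The effects of memory replay in reinforcement learning," arXiv:1710.06574, 2017.

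⁵ H.-C. Shin, W.-J. Song, and A. H. Sayed, "Mean-square performance of data-reusing adaptive algorithms," *IEEE Signal Processing Letters*, vol. 12, no. 12, 2005.

⁶ C. De Sa, T. D. Ahle, Y. Bulatov, and C. Ré, "Stochastic optimization under power-law spectra: tight bounds and shuffling analysis," arXiv:2609.36271, 2026.

⁷ Å. Björck and T. Elfving, "Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations," *BIT*, vol. 19, pp. 145–163, 1979.

⁸ R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018, Sec. 4.4.

⁹ M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, no. 82, 2013.

¹⁰ P. Oswald and W. Zhou, "Random reordering in SOR-type methods," *Numer. Math.*, vol. 135, pp. 1207–1220, 2017.

¹¹ L. A. Shepp, "On the integral of the absolute value of the pinned Wiener process," *Ann. Probab.*, vol. 10, pp. 234–239, 1982.

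¹² M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Comm. Pure Appl. Math.*, vol. 62, pp. 1707–1739, 2009, Theorem 1.1.
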